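# A Short Proof of the Minimax Optimality of Momentum Screening under Uniform Gradient Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit nonconvex federated learning with a $\delta$-fraction of Byzantine workers. Murata et al. (2024) proved that their Momentum Screening algorithm attains, with high probability, the minimax optimal error $O(\delta^2\zeta_{\max}^2)$ under $\zeta_{\max}$-uniform gradient heterogeneity. We give a short, self-contained proof of their full finite-time guarantee. Every momentum is compared with one reference point, the moving average of the true global gradients. The noise then enters only through linear sums with deterministic weights, and the rest of the proof is deterministic. The argument gives explicit constants, needs no bound on the gradients, and has no dependence on the dimension. We also shorten the proof of the matching lower bound.

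## 1 Introduction

A Byzantine worker in distributed learning may send any message to the server, and one such worker is enough to ruin plain averaging (Blanchard et al., 2017). A standard remedy is to apply a robust aggregation rule to the workers' momentums (Karimireddy et al., 2021). With heterogeneous data, some error remains whatever the server does. If the mean squared distance between local and global gradients is at most $\zeta_{\mathrm{mean}}^2$, the optimal error has order $\delta\zeta_{\mathrm{mean}}^2$ for small $\delta$ (Karimireddy et al., 2022).

Murata et al. (2024) showed that the optimal error becomes $\Theta(\delta^2\zeta_{\max}^2)$ when *every* honest gradient is within $\zeta_{\max}$ of the global gradient. Their algorithm, Momentum Screening (MS), discards messages that are far from most of the others. Since the test compares observed distances with a preset threshold, the analysis needs high probability bounds, and these take up most of the original proof. The purpose of this paper is to obtain them more directly.

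**Main Contributions.** We give a new proof of the main theorem of Murata et al. (2024, Theorem 1), with the following features.

- (Simplicity) It consists of one deterministic descent inequality, one geometric observation, and one concentration inequality for sums with fixed weights. All three are proved here.
- (Full strength) It covers every $\delta<1/2$, every horizon, and every step size allowed in the original statement. It recovers each term of the bound with hyperparameters that do not depend on $\delta$.
- (Weaker assumptions) It does not use the bounded gradient assumption, and its only logarithmic factor is $\log(4nT/q)$, for $n$ workers, $T$ rounds and failure probability $q$.

**Related Work.** The algorithm and the upper and lower bounds are due to Murata et al. (2024), whose proof is the only earlier one we know for this theorem. The screening test goes back to Alistarh et al. (2018). Our Proposition 1 is the majority argument of these two papers, applied with a different center.

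Our tools come from the analysis of momentum without adversaries. Liu et al. (2020, Lemmas 1 and 2) compared the momentum with the moving average of the true gradients. They worked in expectation, with an auxiliary iterate and a Lyapunov function involving all past steps. Cutkosky & Mehta (2020; 2021) split the momentum error into a weighted noise sum and a drift for normalized updates, where each step has a known length. The steps of MS have no such bound, so we absorb the drift into the squared step length in the descent inequality, a device used for example by Li et al. (2021). Our concentration inequality uses the hyperbolic cosine method of Pinelis (1994) and is not new as a result. Our contribution is the observation that one reference point serves both the descent argument and the screening test, which removes the difficult parts of the original proof.

Other analyses of robust momentum work in expectation (Farhadkhani et al., 2022; Allouah et al., 2023; Ruan et al., 2026), or give high probability bounds for different algorithms (Islamov et al., 2026; Toso et al., 2026). They rely on aggregators whose error is controlled by the spread of the honest inputs. Screening with a preset threshold $\tau$ is not of this type, since its error can be $\delta\tau$ even when the honest inputs coincide. An error quadratic in $\delta$ also arises for plain averaging under label poisoning, which is a weaker adversary (Peng et al., 2024).

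## 2 Notation and Problem Settings

**Notation.** We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$, $[n]$ for $\{1,\dots,n\}$, and $a\wedge b$ for $\min\{a,b\}$.

**Problem Settings.** Among $n$ workers, an unknown set $\mathcal G$ of size $N=(1-\delta)n$ is honest, where $\delta\in[0,1/2)$. Worker $i\in\mathcal G$ holds $f_i(x)=\mathbb E_{z\sim\mathcal D_i}[\ell(x,z)]$. The goal is to make the gradient of $f:=\frac1N\sum_{i\in\mathcal G}f_i$ small. The other workers send arbitrary vectors, which may depend on the whole history and on the honest messages of the current round.

In round $t$, honest worker $i$ draws a fresh minibatch and computes a stochastic gradient $g_i^t$ at the current model $x^{t-1}$. Its noise is $\xi_i^t:=g_i^t-\nabla f_i(x^{t-1})$.

### 2.1 Assumptions

We keep the numbering of Murata et al. (2024).

**Assumption 1.** For $i\in\mathcal G$, the gradient $\nabla f_i$ is $L$-Lipschitz.

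**Assumption 2.** The function $f$ has a global minimizer $x_*$. We put $\Delta:=f(x^0)-f(x_*)$.

**Assumption 3.** Conditionally on the history before round $t$, the vectors $\{\xi_i^t\}_{i\in\mathcal G}$ are independent, have mean zero, and satisfy $\mathbb P(\|\xi_i^t\|\ge r)\le 2e^{-r^2/(2\sigma^2)}$ for all $r\ge0$.

The independence expresses that minibatches are freshly drawn. The original proof uses it as well.

**Assumption 4.** For $i\in\mathcal G$ and all $x$, we have $\|\nabla\ell(x,z)\|\le G$ almost surely under $z\sim\mathcal D_i$.

**Assumption 5.** For $i\in\mathcal G$ and all $x$, we have $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta_{\max}$.

**Definition 1.** The class $\mathcal C_{\mathrm{UH}}(\zeta_{\max})$ consists of the families $\{f_i\}_{i\in\mathcal G}$ for which Assumptions 1–5 hold.

Assumption 4 is listed only to define this class. Our upper bound does not use it.

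## 3 Approach and Algorithm

**Review of Momentum Screening.** MS has a step size $\eta>0$, a momentum parameter $\alpha\in(0,1)$, and thresholds $\tau_1,\dots,\tau_T$.

> **Algorithm 1: Momentum Screening** (Murata et al., 2024). For $t=1,\dots,T$:
> 1. Each $i\in\mathcal G$ sends $m_i^t=(1-\alpha)m_i^{t-1}+\alpha g_i^t$, where $m_i^0=g_i^1$. Each $i\notin\mathcal G$ sends an arbitrary $m_i^t$.
> 2. The server sets $m^t=\mathrm{Screen}(\{m_i^t\}_{i=1}^n,\tau_t)$ and $x^t=x^{t-1}-\eta m^t$.

> **Algorithm 2: Screen**$(\{m_i\}_{i=1}^n,\tau)$. Let $\hat{\mathcal G}$ be the set of those $i$ for which at least $n/2$ indices $j\in[n]$ satisfy $\|m_i-m_j\|\le\tau$. Return the average of $\{m_i\}_{i\in\hat{\mathcal G}}$.

So that the iterates are always defined, let Screen return $0$ if $\hat{\mathcal G}$ is empty.

**Review of the Original Analysis.** Let $\bar m^t:=\frac1N\sum_{i\in\mathcal G}m_i^t$. The original proof derives stochastic recursions for the squares $\|\bar m^t-\nabla f(x^{t-1})\|^2$ and $\|m_i^t-m_j^t\|^2$. Squaring creates inner products between the new noise and the earlier momentums. These form martingales whose variances are random and involve the quantities being estimated. To control them, the proof uses an almost sure bound on the momentums (hence Assumption 4), a concentration inequality for random variances (Jin et al., 2019), and a tuned cancellation in each recursion.

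**Our Approach: A Common Center.** We apply concentration before squaring. The honest momentum is the weighted average $m_i^t=\sum_{s=1}^t w_{t,s}g_i^s$, where
$$w_{t,1}=(1-\alpha)^{t-1},\qquad w_{t,s}=\alpha(1-\alpha)^{t-s}\quad(2\le s\le t).$$
These weights are deterministic and nonnegative, and they sum to one. Hence
$$\sum_{s=1}^t w_{t,s}^2\le\max_{s}w_{t,s}\le v_t:=(1-\alpha)^{t-1}+\alpha. \tag{1}$$
Our center is the same average of the true global gradients along the actual trajectory:
$$u^t:=\nabla f(x^{t-1}),\qquad h^t:=\sum_{s=1}^t w_{t,s}u^s .$$
Subtracting gives, for $i\in\mathcal G$,
$$m_i^t-h^t=\sum_{s=1}^t w_{t,s}\big(\nabla f_i(x^{s-1})-\nabla f(x^{s-1})\big)+\sum_{s=1}^t w_{t,s}\,\xi_i^s. \tag{2}$$
The first sum has norm at most $\zeta_{\max}$, and its average over $i\in\mathcal G$ is zero. The second is a sum of martingale differences with fixed weights, however the adversary steers the iterates.

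## 4 Convergence Analysis

Fix a horizon $T\ge1$ and a failure probability $q\in(0,1)$, and set
$$\Lambda:=\log(4nT/q),\qquad \sigma_t:=4\sigma\sqrt{v_t\Lambda}.$$
The proofs for this section are in Section A.

**Overview of Analysis.** Lemma 1 reduces convergence to a bound on $\|m^t-h^t\|$. Proposition 1 gives that bound when the honest momentums lie in a ball around $h^t$. Both statements are deterministic. Proposition 2 obtains the ball from (2).

**Lemma 1** (Descent Lemma). *Suppose that Assumptions 1 and 2 hold and $\eta L\le\alpha/2$. For arbitrary vectors $m^1,\dots,m^T$, the iterates $x^t=x^{t-1}-\eta m^t$ satisfy*
$$\sum_{t=1}^T\|\nabla f(x^{t-1})\|^2\le\frac{2\Delta}{\eta}+2\sum_{t=1}^T\|m^t-h^t\|^2 .$$

**Proposition 1** (Aggregation Error Bound). *Let $h\in\mathbb R^d$ satisfy $\|m_i-h\|\le\tau/2$ for all $i\in\mathcal G$, and let $\bar m:=\frac1N\sum_{i\in\mathcal G}m_i$. Then $\mathcal G\subset\hat{\mathcal G}$, and the output $m$ of Algorithm 2 satisfies*
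$$\|m-h\|\le\|\bar m-h\|+\tfrac32\delta\tau .$$

**Proposition 2** (Radius Bound). *Under Assumptions 3 and 5, with probability at least $1-q$, for all $t\in[T]$ and $i\in\mathcal G$,*
$$\|m_i^t-h^t\|\le\zeta_{\max}+\sigma_t\qquad\text{and}\qquad\|\bar m^t-h^t\|\le\sigma_t/\sqrt N .$$

**Theorem 1.** *Suppose that Assumptions 1, 2, 3 and 5 hold. Let $\alpha\in(0,1)$, $\eta L\le\alpha/2$ and $\tau_t\ge2(\zeta_{\max}+\sigma_t)$. With probability at least $1-q$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\|\nabla f(x^{t-1})\|^2\le\frac{2\Delta}{\eta T}+\frac1T\sum_{t=1}^T\Big(9\delta^2\tau_t^2+\frac{4\sigma_t^2}{N}\Big). \tag{3}$$
*For $\tau_t=2(\zeta_{\max}+\sigma_t)$, the right-hand side is at most*
$$\frac{2\Delta}{\eta T}+72\,\delta^2\zeta_{\max}^2+64\Lambda\Big(\frac1{\alpha T}+\alpha\Big)\Big(18\delta^2+\frac1N\Big)\sigma^2. \tag{4}$$

**Remark 1** (The original statement). Murata et al. (2024) take $\eta\le1/(8\sqrt6L)$ and $\alpha=4\sqrt6\eta L$, which meet our conditions. Then (4) is their bound
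$$O\Big(\frac{f(x^0)-f(x_*)}{\eta T}\Big)+O(\delta^2\zeta_{\max}^2)+\widetilde O\Big(\Big(\frac1{\eta LT}+\eta L\Big)\Big(\delta^2+\frac1{|\mathcal G|}\Big)\sigma^2\Big),$$
where $\widetilde O$ now hides only $\Lambda$. For $\eta=\frac1{8\sqrt6L}\wedge\frac1{\sqrt TL}$, the first and third terms of (4) are $O((L\Delta+\sigma^2\Lambda)/\sqrt T)$. If $\delta\zeta_{\max}>0$, the error is therefore at most $73\delta^2\zeta_{\max}^2$ for all large $T$.

**Remark 2** (Thresholds). The choice in (4) gives $\tau_t^2=\Theta(\zeta_{\max}^2)+\widetilde\Theta(((1-\alpha)^{t-1}+\alpha)\sigma^2)$, which is the original schedule. The original theorem prints this expression for $\tau_t$, but Section 3 and Proposition 2 of that paper show that $\tau_t^2$ is meant. By (3), enlarging the thresholds by a constant factor changes only the constants. None of $\eta$, $\alpha$ and $\tau_t$ depends on $\delta$.

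**Remark 3** (The logarithm). The term $\log n\le\log(2|\mathcal G|)$ in $\Lambda$ comes from a union bound over workers, which the original proof also takes. Section C shows that it cannot be avoided.

## 5 Lower Bound for $\mathcal C_{\mathrm{UH}}(\zeta_{\max})$

We use two indistinguishable instances, as do Karimireddy et al. (2022), Allouah et al. (2023) and Murata et al. (2024). We replace the piecewise quadratics of the last paper by one smooth function, and compare the two gradients pointwise. This removes the smoothing lemma and the case analysis. As in the original proof, we take $G\ge2\zeta_{\max}$. The proof is in Section B.

**Theorem 2.** *Let $\zeta_{\max}>0$ and $b:=\delta\zeta_{\max}/(1-\delta)$. Let $\mathcal A$ be any algorithm, possibly randomized, that receives the $n$ local objectives in uniformly random order and outputs a point $\hat x$. There is an instance with $\{f_i\}_{i\in\mathcal G}\in\mathcal C_{\mathrm{UH}}(\zeta_{\max})$ on which*
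$$\mathbb E\|\nabla f(\hat x)\|^2\ge b^2/4\ge\delta^2\zeta_{\max}^2/4 .$$
*There is also such an instance on which $\|\nabla f(\hat x)\|^2\ge b^2/4$ with probability at least $1/2$.*

## 6 Limitations and Future Work

The algorithm is unchanged, so its thresholds still require upper bounds on $\zeta_{\max}$ and $\sigma$. The constants in Theorems 1 and 2 do not match, and we have not optimized them. Since Lemma 1 holds for arbitrary update vectors, it may also shorten the analysis of other aggregation rules.

## 7 Conclusion

We have reproved the convergence theorem for Momentum Screening by measuring all errors from the moving average of the true gradients. One linear identity and one deterministic recursion replace the two stochastic recursions of the original proof. The bounded gradient assumption and the dependence on the dimension disappear as a result.

## References

D. Alistarh, Z. Allen-Zhu, and J. Li. Byzantine stochastic gradient descent. *NeurIPS*, 2018.

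Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023.

P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

A. Cutkosky and H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*, 2021.

S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Byzantine machine learning made easy by resilient averaging of momentums. *ICML*, 2022.

R. Islamov, G. Malinovsky, A. Gaponov, A. Lucchi, P. Richtárik, and E. Gorbunov. Byzantine-robust and differentially private federated optimization under weaker assumptions. arXiv:2603.23472, 2026.

C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. A short note on concentration inequalities for random vectors with subGaussian norm. arXiv:1902.03736, 2019.

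S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.

S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. arXiv:2007.07989, 2020.

T. Murata, K. Niwa, T. Fukami, and I. Tyou. Simple minimax optimal Byzantine robust algorithm for nonconvex objectives with uniform gradient heterogeneity. *ICLR*, 2024.

J. Peng, W. Li, S. Vlaski, and Q. Ling. Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data. arXiv:2404.13647, 2024.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

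B. Ruan, X. Wang, and Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.

L. F. Toso, J. Anderson, R. Pinot, and N. Gupta. Byzantine-robust federated representation learning. arXiv:2609.36660, 2026.

## A Convergence Analysis

We begin with the only concentration inequality that we need.

**Lemma 2.** *Let $X_1,\dots,X_K\in\mathbb R^d$ be adapted to a filtration $(\mathcal F_k)$, with $\mathbb E[X_k\mid\mathcal F_{k-1}]=0$ and $\mathbb P(\|X_k\|\ge r\mid\mathcal F_{k-1})\le2e^{-r^2/(2\sigma^2)}$ for all $r\ge0$. Let $v,\Lambda>0$, and let $a_1,\dots,a_K$ be deterministic with $\sum_ka_k^2\le v$. Then $S:=\sum_ka_kX_k$ satisfies*
$$\mathbb P\big(\|S\|>4\sigma\sqrt{v\Lambda}\big)\le2e^{-\Lambda}.$$

*Proof.* The function $\cosh\sqrt r=\sum_{j\ge0} r^j/(2j)!$ is convex on $[0,\infty)$. Hence $\cosh\sqrt{c+\theta}+\cosh\sqrt{c-\theta}$ is nondecreasing in $|\theta|\le c$. Taking $c=\|x\|^2+\|y\|^2$ and comparing $\theta=2\langle x,y\rangle$ with $\theta=2\|x\|\|y\|$ gives
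$$\cosh\|x+y\|+\cosh\|x-y\|\le2\cosh\|x\|\cosh\|y\|. \tag{5}$$

Let $X$ have mean zero and the stated tail, and let $a\in\mathbb R$. Jensen's inequality gives $\mathbb E\cosh\|x-aX\|\ge\cosh\|x\|$. Integrating the tail gives $\mathbb E\|X\|^{2j}\le2\,j!\,(2\sigma^2)^j$. By (5) and $(2j)!\ge2^j(j!)^2$,
$$\frac{\mathbb E\cosh\|x+aX\|}{\cosh\|x\|}\le2\,\mathbb E\cosh\|aX\|-1\le1+4\sum_{j\ge1}\frac{(a^2\sigma^2)^j}{j!}\le e^{4a^2\sigma^2}.$$

For $\lambda>0$, apply this conditionally on $\mathcal F_{k-1}$, with $x=\lambda\sum_{l<k}a_lX_l$ and $a=\lambda a_k$, for $k=K,\dots,1$. We obtain $\mathbb E\cosh(\lambda\|S\|)\le e^{4\lambda^2\sigma^2v}$. Markov's inequality then gives $\mathbb P(\|S\|>r)\le2e^{4\lambda^2\sigma^2v-\lambda r}$. Take $r=4\sigma\sqrt{v\Lambda}$ and $\lambda=r/(8\sigma^2v)$. ∎

### A.1 Proof of Lemma 1

Let $e^t:=h^t-u^t$. Since $f$ is $L$-smooth and $\eta L\le1/2$,
$$f(x^t)\le f(x^{t-1})-\eta\langle u^t,m^t\rangle+\tfrac\eta4\|m^t\|^2.$$
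Substitute $2\langle u^t,m^t\rangle=\|u^t\|^2+\|m^t\|^2-\|m^t-u^t\|^2$, use $\|m^t-u^t\|^2\le2\|m^t-h^t\|^2+2\|e^t\|^2$, and sum over $t\in[T]$:
$$\sum_t\|u^t\|^2+\frac12\sum_t\|m^t\|^2\le\frac{2\Delta}\eta+2\sum_t\|m^t-h^t\|^2+2\sum_t\|e^t\|^2. \tag{6}$$

From $h^1=u^1$ and $h^{t+1}=(1-\alpha)h^t+\alpha u^{t+1}$, we get $e^1=0$ and $e^{t+1}=(1-\alpha)(e^t+u^t-u^{t+1})$. Moreover, $\|u^t-u^{t+1}\|\le\eta L\|m^t\|\le\alpha\|m^t\|/2$. By convexity of the square,
$$\|e^{t+1}\|^2\le\Big((1-\alpha)\|e^t\|+\alpha\frac{\|m^t\|}2\Big)^2\le(1-\alpha)\|e^t\|^2+\frac\alpha4\|m^t\|^2 .$$
Summing over $t\in[T]$ and using $e^1=0$ gives $\sum_t\|e^t\|^2\le\frac14\sum_t\|m^t\|^2$. The last term on the right of (6) is thus at most the last term on the left, and the lemma follows. ∎

### A.2 Proof of Proposition 1

The $N>n/2$ honest inputs are pairwise within distance $\tau$, so $\mathcal G\subset\hat{\mathcal G}$. Each $i\in\hat{\mathcal G}$ has at least $n/2>\delta n$ inputs within distance $\tau$. One of them is honest, so $\|m_i-h\|\le3\tau/2$. The claim now follows from
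$$m-h=\frac N{|\hat{\mathcal G}|}(\bar m-h)+\frac1{|\hat{\mathcal G}|}\sum_{i\in\hat{\mathcal G}\setminus\mathcal G}(m_i-h),\qquad\frac{|\hat{\mathcal G}\setminus\mathcal G|}{|\hat{\mathcal G}|}=1-\frac N{|\hat{\mathcal G}|}\le\delta. \qquad ∎$$

### A.3 Proof of Proposition 2

By (2) and Assumption 5,
$$\|m_i^t-h^t\|\le\zeta_{\max}+\Big\|\sum_{s=1}^tw_{t,s}\xi_i^s\Big\|,\qquad\bar m^t-h^t=\sum_{s=1}^t\sum_{i\in\mathcal G}\frac{w_{t,s}}N\,\xi_i^s .$$
List the vectors $\xi_i^s$ by round, and by worker within each round. Let $\mathcal F_{k-1}$ be generated by the history before the round of the $k$-th vector, together with the earlier vectors of that round. By Assumption 3, this sequence satisfies the hypotheses of Lemma 2.

By (1), the squared coefficients of the two noise sums above add up to at most $v_t$ and $v_t/N$, respectively. Their norms therefore exceed $\sigma_t$ and $\sigma_t/\sqrt N$, respectively, with probability at most $2e^{-\Lambda}$ each. There are $(N+1)T\le2nT$ such sums, so the total failure probability is at most $4nTe^{-\Lambda}=q$. ∎

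### A.4 Proof of Theorem 1

On the event of Proposition 2, we have $\|m_i^t-h^t\|\le\tau_t/2$ for all $i\in\mathcal G$ and $t\in[T]$. Proposition 1 with $h=h^t$ gives
$$2\|m^t-h^t\|^2\le2\Big(\frac{\sigma_t}{\sqrt N}+\frac32\delta\tau_t\Big)^2\le\frac{4\sigma_t^2}N+9\delta^2\tau_t^2 .$$
Inserting this into Lemma 1 proves (3). For $\tau_t=2(\zeta_{\max}+\sigma_t)$, the bound (4) follows from
$$\tau_t^2\le8\zeta_{\max}^2+8\sigma_t^2,\qquad\frac1T\sum_{t=1}^T\sigma_t^2\le16\sigma^2\Lambda\Big(\frac1{\alpha T}+\alpha\Big). \qquad ∎$$

## B Lower Bound for $\mathcal C_{\mathrm{UH}}(\zeta_{\max})$

### B.1 Proof of Theorem 2

Write $\zeta=\zeta_{\max}$, take $d=1$ with exact gradients, and define
$$\varphi(x):=\frac{\zeta^2}L\log\cosh\frac{Lx}\zeta,\qquad\psi(x):=\varphi(x)-\zeta x .$$
The derivative $\varphi'(x)=\zeta\tanh(Lx/\zeta)$ is increasing and $L$-Lipschitz, with range $(-\zeta,\zeta)$.

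In both of our instances, $N$ workers present $\varphi$ and $\delta n$ workers present $\psi$. In the first, the honest workers are those presenting $\varphi$, so $f'=\varphi'$. In the second, they are the $\delta n$ workers presenting $\psi$ together with $N-\delta n$ of the others, so $f'=\varphi'-b$.

Both honest families belong to $\mathcal C_{\mathrm{UH}}(\zeta)$. The local derivatives are $L$-Lipschitz, noiseless, and bounded by $2\zeta\le G$. Since $0\le b<\zeta$, the increasing function $f'$ has a zero, which minimizes $f$. Finally, $f'(x)$ and all local derivatives at $x$ lie in $[\varphi'(x)-\zeta,\varphi'(x)]$, which gives Assumption 5.

After random ordering, the input of $\mathcal A$ has the same law in both instances, and hence so does $\hat x$. For every $x$,
$$\varphi'(x)^2+(\varphi'(x)-b)^2\ge b^2/2 .$$
At $x=\hat x$, one of the two summands must have expectation at least $b^2/4$, which is the first claim. At every outcome at least one summand is at least $b^2/4$. One of these two events therefore has probability at least $1/2$, which is the second claim. ∎

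## C Necessity of the Factor $\log n$

This section supports Remark 3 and is not used in the proofs above. Let $n=2N-1$, $d=L=\sigma=1$, $\zeta_{\max}=0$ and $G=\sqrt{\log N}$. Fix $\eta\le1$, $q\in(0,1)$ and $T=2$, and let $N\to\infty$. We give two instances with these parameters.

First, let $\ell(x,z)=zx$, where $z=\pm G$ with probability $N^{-1/2}/2$ each and $z=0$ otherwise, and use minibatches of size one. Assumptions 1–5 hold because $N^{-1/2}=e^{-G^2/2}$. With probability tending to one, both zero and nonzero honest messages occur in round 1. If the Byzantine messages are far away, an input passes the test only if it is within $\tau_1$ of all $N$ honest inputs. Thus $\hat{\mathcal G}$ is empty, and the original algorithm is undefined, unless $\tau_1\ge\sqrt{\log N}$.

Second, suppose that $\tau_1\ge\sqrt{\log N}$. Give every honest worker the exact derivative $f'(x)=\max\{-G,x\wedge G\}$, and start at $x^0=0$, so that $\Delta=0$. If the Byzantine workers send $G$ in round 1, every input passes and $m^1=\delta G$. Hence $f'(x^1)^2=\eta^2\delta^2\log N$.

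Both the squared threshold and the noise term in the error bound must therefore grow like $\log n$ in the worst case.
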